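\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{booktabs}
\usepackage{enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bG}{\boldsymbol{G}}

\begin{document}
\title{Short Proofs of Consistency and Identifiability for Hub Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A social network is often seen only through the groups that its members form. The hub model attributes each group to an unobserved member who gathered it, and a variant with a null component also admits groups that nobody gathered. Zhao, Bickel and Weko (2020) showed that both models are identifiable and that the maximum profile likelihood estimator is consistent. Their consistency proof uses a uniform approximation of the profile likelihood, a special Bernstein-type inequality, and a separate argument in several stages for the null component. This paper replaces these steps by a union bound and a counting argument, which cover both models at once. Label and parameter consistency follow with explicit rates and under weaker growth conditions. In particular, the null component needs no stronger growth conditions than the basic model. We also shorten the identifiability proofs by writing the entries of the network as ratios of observable moments.
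\end{abstract}

\section{INTRODUCTION}

In many studies of human and animal societies, the ties between individuals are never recorded. The investigator only learns which individuals were together on each of several occasions. The \textit{hub model} of \cite{ZW} links such \textit{grouped data} to a network: a hidden member of each group, its \textit{hub}, recruits the other nodes independently, with probabilities given by one row of a weighted adjacency matrix.

\cite{ZBW}, henceforth ZBW, developed the theory for asymmetric networks, both with and without a \textit{null component} that generates hubless groups. They proved that the parameters are identifiable. Their main asymptotic result is that maximizing the profile likelihood recovers almost all hub labels, and then every entry of the network, even when the number of possible hubs grows. The work was later extended in \cite{He}. All theorem numbers and comparisons below refer to the 2020 paper.

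The first aim of this paper is to simplify the consistency proof. ZBW compare the profile likelihood with a population version, uniformly over all label assignments. The difference contains unbounded log-odds, which they control by a special Bernstein-type inequality. They then show that the population version has a well-separated maximum. With a null component, three kinds of labeling error have to be bounded in turn, each with a new appeal to the uniform bound.

We do not introduce a population likelihood. The matrix of fitted probabilities belongs to a finite set, and a member of that set far from the truth is very unlikely to have a larger likelihood than the truth. The fitted matrix is therefore accurate in squared error. A deterministic count converts squared error into a number of wrong labels, and the null component adds three sentences to that count. Beyond this, we need only Chebyshev's inequality for the labels and Hoeffding's inequality for the parameters.

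The second aim is to shorten the identifiability proofs. Here we keep the overall plan of ZBW, but we avoid their systems of equations by choosing statistics to which only one mixture component contributes.

Several ingredients come from earlier work. Bounding a likelihood comparison by the affinity of \cite{Bhat}, and summing over a countable model, is a classical method; see \cite{BC}, \cite{KN} and \cite{Zhang}, and \cite{Soni} for matrix models. The count of possible fitted values is due to \cite{Choi}. ZBW also use it, as one part of their uniform bound, and \cite{GuXu} follow the same route for structured latent attribute models; see \cite{Zeng} for latent class models. Matching each fitted center to the nearest true center is familiar from the analysis of spectral clustering \citep{Rohe,LR}. The observation that groups containing a single leader prevent label swapping is due to ZBW. Canceling mixture components by shifted products is the technique of \cite{Xu}. Our contribution is to show that the affinity bound makes the uniform approximation unnecessary here, and to give the count in Lemma \ref{lem:labels} that handles both models.

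Sections \ref{sec:hub} and \ref{sec:null} treat the two models, each in the order setup, identifiability, consistency. Section \ref{sec:compare} checks that our statements contain those of ZBW, and Section \ref{sec:summary} is a brief discussion. The consistency results are proved in the Appendix.

\section{THE ASYMMETRIC HUB MODEL}\label{sec:hub}

\subsection{Model setup}

Let $V=\{1,\dots,n\}$ be the set of nodes. The nodes in the known set $V_L=\{1,\dots,n_L\}$ are \textit{leaders}, and the others are \textit{followers}. We write $I$ for the set of possible hub labels and put $m=|I|$. In this section $I=V_L$ and $m=n_L$.

The parameters are a probability vector $\rho=(\rho_i)_{i\in I}$ and a matrix $A\in[0,1]^{I\times V}$, with rows $A_i$, such that $A_{ii}=1$ for each leader $i$. The data matrix $\bG$ has independent rows $G^{(1)},\dots,G^{(T)}\in\{0,1\}^n$, which are the membership vectors of $T$ groups. Group $t$ arises as follows.
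\begin{enumerate}[label=(\roman*)]
\item An unobserved label $z_*^{(t)}\in I$ is drawn from $\rho$.
\item Given $z_*^{(t)}=i$, the entries $G_j^{(t)}$ are independent Bernoulli variables with means $A_{ij}$.
\end{enumerate}
The groups with $z_*^{(t)}=i$ form \textit{class} $i$, whose size is denoted by $t_{i*}$.

\subsection{Identifiability under the hub model}

We call $(\rho,A)$ \textit{identifiable} if no other parameter pair gives the same distribution for a group. Labels may not be permuted, and the competing pair is subject only to the constraints in the model setup.

\begin{thm}[ZBW, Theorem 1]\label{thm:iden}
The pair $(\rho,A)$ is identifiable provided that
\begin{enumerate}[label=(\roman*)]
\item $\rho_i>0$ for every $i\in I$;
\item $A_{ij}<1$ whenever $i\in I$, $j\in V$ and $i\ne j$;
\item any two distinct leaders $i,i'$ have a follower $k$ with $A_{ik}\neq A_{i'k}$.
\end{enumerate}
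\end{thm}

One observation serves for both models. Let $G$ be a single group with label $z$, and suppose that $(\tilde\rho,\tilde A)$ gives $G$ the same distribution as $(\rho,A)$. Say that a function $W$ of $G$ \textit{isolates} $i$ if $\EE W\neq0$ and, under both parameter pairs, $W$ has mean zero in every mixture component other than $i$. If such a $W$ does not involve $G_j$, then conditional independence given $z$ shows that $\EE[WG_j]$ equals both $A_{ij}\EE W$ and $\tilde A_{ij}\EE W$. Hence
\begin{equation}\label{ratio}
\tilde A_{ij}=\frac{\EE[WG_j]}{\EE W}=A_{ij}.
\end{equation}
We take $W$ to be a product of factors in distinct coordinates. The factor $A_{lk}-G_k$ removes component $l$ as soon as $\tilde A_{lk}=A_{lk}$ is known. In particular, $1-G_l$ removes the component of leader $l$. Put
\[
U_i=\prod_{l\in V_L\setminus\{i\}}(1-G_l),\qquad q_i=\prod_{l\in V_L\setminus\{i\}}(1-A_{il}),\qquad i\in I.
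\]

\begin{proof}[Proof of Theorem \ref{thm:iden}]
Since $\EE U_i=\rho_iq_i>0$, the product $U_i$ isolates $i$. By \eqref{ratio}, $\tilde A_{ik}=A_{ik}$ for every leader $i$ and follower $k$. For distinct leaders $i,i'$, choose $k$ as in (iii). Then
\[
(A_{i'k}-G_k)\prod_{l\in V_L\setminus\{i,i'\}}(1-G_l)
\]
isolates $i$, its mean being nonzero by (i)--(iii). It does not involve $G_{i'}$, so $\tilde A_{ii'}=A_{ii'}$. Thus $\tilde A=A$, and $\tilde\rho_iq_i=\EE U_i=\rho_iq_i$ gives $\tilde\rho=\rho$.
\end{proof}

\subsection{Consistency of the profile likelihood estimator}\label{sec:cons}

For $Q\in[0,1]^{T\times n}$, let $f_Q$ be the probability mass function of a matrix of independent Bernoulli variables with means $Q_{tj}$. Conditionally on $z_*$, the data have mass function $f_P$, where row $t$ of $P$ is $A_{z_*^{(t)}}$.

For an assignment $z\in I^T$, let $\hat A_i^z$ be the average of the vectors $G^{(t)}$ with $z^{(t)}=i$. If the label $i$ is unused, $\hat A^z_i$ may be any point of $[0,1]^n$. Let $Q^z$ be the matrix whose row $t$ is $\hat A^z_{z^{(t)}}$. Sample means maximize Bernoulli likelihoods, so the profile log-likelihood is
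\[
L_G(z)=\log f_{Q^z}(\bG).
\]
An assignment is \textit{feasible} if every group assigned to a leader contains that leader. The estimator $\hat z$ is any maximizer of $L_G$ over feasible assignments, and $\hat A=\hat A^{\hat z}$. Feasibility expresses the constraint $A_{ii}=1$. ZBW impose it too (see the proof of their Theorem 3), and it is needed because $L_G$ is invariant under permutations of the labels. The true assignment is feasible, so
\begin{equation}\label{basic}
f_{Q^{\hat z}}(\bG)\ \ge\ f_{Q^{z_*}}(\bG)\ \ge\ f_P(\bG).
\end{equation}
We wish to bound $T_e=\#\{t:\hat z^{(t)}\ne z_*^{(t)}\}$, with no relabeling allowed.

All limits are taken as $n,T\to\infty$. We work under the following conditions of ZBW. The numbers $c_{\min},c_{\max},c_0$ are positive constants, while $d,v\in(0,1]$ may tend to zero.
\begin{enumerate}[label=(C\arabic*)]
\item $c_{\min}/n_L\le\rho_i\le c_{\max}/n_L$ for all $i\in I$.
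\item Each leader $i$ has a set $V_i\subset V$ of at least $vn/n_L$ nodes such that $A_{ij}-A_{kj}\ge d$ for all $j\in V_i$ and $k\in I\setminus\{i\}$.
\item Either $n_L\to\infty$ and the entries $A_{il}$ with $i\in I$, $l\in V_L\setminus\{i\}$ are at most $c_0/n_L$, or $n_L$ is fixed and these entries are bounded away from 1.
\end{enumerate}
We use (C2) only through its consequence
\begin{equation}\label{sep}
\|A_i-A_k\|^2\ge\Delta:=d^2vn/n_L\qquad\text{for distinct } i,k\in I,
\end{equation}
where $\|\cdot\|$ is the Euclidean norm. Our rates are expressed in terms of
\begin{gather*}
R=T\log m+mn\log(T+1),\\
\varepsilon=\frac{R}{T\Delta}=\frac{n_L\log m}{d^2vn}+\frac{n_Lm\log(T+1)}{d^2vT}.
\end{gather*}

Call a group \textit{pure} if it contains no leader other than its true hub. The first lemma says that each class has many pure groups and that no class is too large.

\begin{lemma}\label{lem:sizes}
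Assume (C1), (C3) and $n_L^2/T\to0$. There are constants $\alpha,\beta>0$ such that, with probability tending to 1, each class contains at least $\alpha T/n_L$ pure groups and at most $\beta T/n_L$ groups in all.
\end{lemma}

The second lemma controls the squared error of the fitted probabilities,
\[
D=\sum_{t=1}^T\big\|\hat A_{\hat z^{(t)}}-A_{z_*^{(t)}}\big\|^2 .
\]
It needs none of (C1)--(C3), and entries of $A$ may equal 0 or 1.

\begin{lemma}\label{lem:fit}
$\PP(D\ge4R\mid z_*)\le e^{-R}$.
\end{lemma}

The third lemma is deterministic and holds for any feasible $\hat z$.

\begin{lemma}\label{lem:labels}
Assume \eqref{sep}. If each class contains at least $a>0$ pure groups and at most $b$ groups in all, then
\[
T_e\le\Big(1+\frac{2b}{a}\Big)\frac{4D}{\Delta}.
\]
\end{lemma}

Substituting the first two lemmas into the third gives the main result.

\begin{thm}\label{thm:label}
Assume (C1)--(C3) and $\varepsilon\to0$. Then $\PP(T_e/T\le C\varepsilon)\to1$ for some constant $C$. In particular, $T_e/T=o_p(1)$.
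\end{thm}

Because Theorem \ref{thm:label} comes with a rate, it also controls the estimate of the network.

\begin{thm}\label{thm:param}
Under the conditions of Theorem \ref{thm:label},
\[
\max_{i\in I,\,j\in V}|\hat A_{ij}-A_{ij}|=O_p\Big(n_L\varepsilon+\sqrt{(n_L\log n)/T}\Big).
\]
The maximum is therefore $o_p(1)$ if $n_L\varepsilon\to0$ and $(n_L\log n)/T\to0$.
\end{thm}

\section{THE HUB MODEL WITH A NULL COMPONENT}\label{sec:null}

\subsection{Model setup}

Hubless groups are given the label 0. Thus $I=\{0,1,\dots,n_L\}$ and $m=n_L+1$, and $A$ gains a row $A_0\in[0,1]^n$ in which no entry is prescribed. Groups are generated by the same two steps, and all definitions of Section \ref{sec:hub} are read with this $I$ and $m$. In particular, any group may feasibly be assigned the label 0, and a group of class 0 is pure when it contains no leader at all.

\subsection{Identifiability with a null component}

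\begin{thm}[ZBW, Theorem 6]\label{thm:iden0}
In the model with a null component, $(\rho,A)$ is identifiable if conditions (i)--(iii) of Theorem \ref{thm:iden} hold and
\begin{enumerate}[label=(\roman*),start=4]
\item for each leader $i$, at least two followers $k$ satisfy $A_{ik}\ne A_{0k}$.
\end{enumerate}
\end{thm}

\begin{proof}
We apply \eqref{ratio} three times. In each case $\EE W\ne0$ by (i), (ii) and the choice of $k$.

First, $U_0$ isolates 0, so $\tilde A_{0k}=A_{0k}$ for all followers $k$. Second, given a leader $i$ and a follower $j$, condition (iv) supplies a follower $k\ne j$ with $A_{ik}\ne A_{0k}$. Then $(A_{0k}-G_k)U_i$ isolates $i$, so $\tilde A_{ij}=A_{ij}$. All follower columns now agree. Third, for any follower $k$ with $A_{ik}\ne A_{0k}$, the product $(A_{ik}-G_k)U_i$ isolates 0 and does not involve $G_i$, so $\tilde A_{0i}=A_{0i}$.

Hence $\tilde A_0=A_0$, and $\tilde\rho_0q_0=\EE U_0=\rho_0q_0$ gives $\tilde\rho_0=\rho_0$. Subtract the common null component from the distribution of $G$, divide by $1-\rho_0>0$, and apply Theorem \ref{thm:iden}.
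\end{proof}

\subsection{Consistency with a null component}

Condition (C2) now includes $k=0$, as it does in the proofs of ZBW. Of any two distinct labels at least one is a leader, so \eqref{sep} still holds.

The new difficulty is that a pure group need not be labeled correctly, since it may be declared hubless. However, all groups declared hubless share one fitted row, and that row can be close to only one true row. So at most one class can escape in this way at little cost in $D$, and if one does, then the pure groups of class 0 are fitted badly instead. This is the source of the factor 2 in Lemma \ref{lem:labels}. The Appendix proves every statement of Section \ref{sec:cons} for both choices of $I$, which gives the following result.

\begin{thm}\label{thm:null}
Theorems \ref{thm:label} and \ref{thm:param} hold as stated for the model with a null component.
\end{thm}

\section{COMPARISON OF CONDITIONS}\label{sec:compare}

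Table \ref{tab} lists the growth conditions when $n_L\to\infty$. Since $d^2v\le1$, the conditions of ZBW imply ours in every case. Their Theorems 4, 5, 9 and 10 therefore follow. Under the conditions of their Proposition 1 or Theorem 8 we have $n_L\varepsilon\to0$, and hence $n_LT_e/T=o_p(1)$. This is their Proposition 1. By Lemma \ref{lem:sizes} it also gives their Theorem 8, which says that a vanishing fraction of each leader's class is declared hubless.

\begin{table}[ht]
\caption{Quantities required to tend to zero. For parameter consistency, both papers also require $(n_L\log n)/T\to0$.}
\label{tab}
\begin{center}
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{lcc}
\toprule
 & Labels & Parameters\\
\midrule
ZBW, no null component &
$\dfrac{n_L^2\log T}{d^2vT},\ \dfrac{n_L^2\log n_L}{d^4v^2n}$ &
$\dfrac{n_L^3\log T}{d^2vT},\ \dfrac{n_L^4\log n_L}{d^4v^2n}$\\
ZBW, null component &
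$\dfrac{n_L^5\log T}{d^2vT},\ \dfrac{n_L^8\log n_L}{d^4v^2n}$ &
$\dfrac{n_L^5\log T}{d^2vT},\ \dfrac{n_L^8\log n_L}{d^4v^2n}$\\
This paper, both models &
$\dfrac{n_L^2\log T}{d^2vT},\ \dfrac{n_L\log n_L}{d^2vn}$ &
$\dfrac{n_L^3\log T}{d^2vT},\ \dfrac{n_L^2\log n_L}{d^2vn}$\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

When $n_L$ is fixed, $\varepsilon\to0$ as soon as $(\log T)/(d^2vT)\to0$ and $d^2vn\to\infty$. ZBW assume the first of these together with the stronger $d^4v^2n\to\infty$, and add $(\log n)/T\to0$ for the parameters. So their Theorems $4'$, $4''$, $5'$, $9'$ and $10'$ follow as well.

\section{SUMMARY AND DISCUSSION}\label{sec:summary}

We have reproved the identifiability, label consistency and parameter consistency theorems of ZBW for both hub models. Their uniform bounds and separation results for the population likelihood (their Theorems 2, 3, $3'$ and 7) are neither used nor reproved.

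The consistency argument uses only two properties of $\hat z$, namely feasibility and \eqref{basic}. It therefore applies to any feasible assignment whose profile likelihood is at least that of $z_*$. We have not shown that the hard EM algorithm used in practice finds such an assignment, and we do not claim that the rate $\varepsilon$ is optimal. Both questions deserve further study.

\section*{Appendix}

Throughout, $I$ is either $V_L$ or $V_L\cup\{0\}$, so that $n_L\le m\le2n_L$. The proofs below thus establish Theorem \ref{thm:null} along with the results of Section \ref{sec:cons}.

\begin{proof}[Proof of Lemma \ref{lem:sizes}]
A group of class $i$ is pure with probability $q_i$. By (C3), eventually all $q_i$ are at least some constant $q>0$. This is immediate for fixed $n_L$, and otherwise $q_i\ge(1-c_0/n_L)^{n_L}\to e^{-c_0}$.

The size of class $i$ and its number of pure groups are binomial, with means $T\rho_i$ and $T\rho_iq_i$. By (C1), both means lie between $qc_{\min}T/n_L$ and $c_{\max}T/n_L$. By Chebyshev's inequality, a binomial variable with mean $\mu$ falls outside $[\mu/2,3\mu/2]$ with probability at most $4/\mu$. The chance that one of our $2m$ variables does so is at most $8mn_L/(qc_{\min}T)\to0$. Take $\alpha=qc_{\min}/2$ and $\beta=3c_{\max}/2$.
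\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:fit}]
Condition on $z_*$. For $p,r\in[0,1]$, the Cauchy--Schwarz inequality gives
\begin{align*}
\sqrt{p}\sqrt{r}+\sqrt{1-r}\sqrt{1-p}&\le\sqrt{(p+1-r)(r+1-p)}\\
&=\sqrt{1-(p-r)^2}\le e^{-(p-r)^2/2}.
\end{align*}
Write $\|P-Q\|^2=\sum_{t,j}(P_{tj}-Q_{tj})^2$. For any fixed $Q$, we have $f_P\le\sqrt{f_Pf_Q}$ wherever $f_Q\ge f_P$. Summing over binary matrices $g$,
\begin{align}
\PP\big(f_Q(\bG)\ge f_P(\bG)\mid z_*\big)&\le\sum_g\sqrt{f_P(g)f_Q(g)}\nonumber\\
&=\prod_{t,j}\Big(\sqrt{P_{tj}Q_{tj}}+\sqrt{(1-P_{tj})(1-Q_{tj})}\Big)\nonumber\\
&\le e^{-\|P-Q\|^2/2}.\label{aff}
\end{align}

The matrix $Q^z$ is determined by $z\in I^T$ and the $mn$ counts $\sum_{t:z^{(t)}=i}G^{(t)}_j$, each of which lies in $\{0,\dots,T\}$. So $Q^{\hat z}$ belongs to a nonrandom set of at most $m^T(T+1)^{mn}=e^R$ matrices. Now $D=\|P-Q^{\hat z}\|^2$. If $D\ge4R$, then by \eqref{basic} some $Q$ in this set has both $\|P-Q\|^2\ge4R$ and $f_Q(\bG)\ge f_P(\bG)$. By \eqref{aff} and the union bound, this has probability at most $e^Re^{-2R}=e^{-R}$.
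\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:labels}]
For each $k\in I$, choose $\sigma(k)\in I$ so that $A_{\sigma(k)}$ is a row of $A$ nearest to $\hat A_k$. The map $\sigma$ need not be a permutation. Call group $t$ \textit{bad} if $\sigma(\hat z^{(t)})\ne z_*^{(t)}$, and let $N$ be the number of bad groups. A bad group with true label $i$ and estimated label $k$ satisfies
\[
\sqrt\Delta\le\|A_i-A_{\sigma(k)}\|\le\|A_i-\hat A_k\|+\|\hat A_k-A_{\sigma(k)}\|\le2\|A_i-\hat A_k\|.
\]
It thus contributes at least $\Delta/4$ to $D$, and so $N\le4D/\Delta$.

Let $M=\{k\in I:\sigma(k)\ne k\}$. A mislabeled group that is not bad has $z_*^{(t)}=\sigma(\hat z^{(t)})\ne\hat z^{(t)}$, so its true label lies in $\sigma(M)$. There are at most $b|M|$ such groups. Hence
\[
T_e\le N+b|M|,
\]
and it remains to show that $a|M|\le2N$.

Without a null component, feasibility forces a pure group of class $k$ to receive the label $k$. It is then bad whenever $k\in M$, so $a|M|\le N$.

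With a null component, a pure group of class $k$ receives the label $k$ or 0, so it is bad whenever $k\in M':=M\setminus\{\sigma(0)\}$, and $a|M'|\le N$. If $\sigma(0)=0$, then $M'=M$. Otherwise $0\in M'$, and $|M|\le|M'|+1\le2|M'|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:label}]
Since $d^2v\le1$, the hypothesis $\varepsilon\to0$ implies $n_L^2/T\to0$. Also $R\to\infty$. By Lemmas \ref{lem:sizes} and \ref{lem:fit}, with probability tending to 1 we have $D<4R$ and Lemma \ref{lem:labels} applies with $a=\alpha T/n_L$ and $b=\beta T/n_L$. On this event
\[
\frac{T_e}{T}\le\Big(1+\frac{2\beta}{\alpha}\Big)\frac{16R}{T\Delta}=16\Big(1+\frac{2\beta}{\alpha}\Big)\varepsilon.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:param}]
Fix $i$ and $j$. The residuals $r_t=G_j^{(t)}-\hat A_{ij}$ lie in $[-1,1]$ and sum to zero over $\{t:\hat z^{(t)}=i\}$. Therefore
\[
t_{i*}\,\big|\hat A^{z_*}_{ij}-\hat A_{ij}\big|=\Big|\sum_{t:z_*^{(t)}=i}r_t-\sum_{t:\hat z^{(t)}=i}r_t\Big|\le T_e,
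\]
because correctly labeled groups cancel. By Lemma \ref{lem:sizes}, $\min_it_{i*}\ge a=\alpha T/n_L$ with probability tending to 1. Theorem \ref{thm:label} then gives $\max_{i,j}|\hat A_{ij}-\hat A^{z_*}_{ij}|=O_p(n_L\varepsilon)$.

Hoeffding's inequality \citep{Hoeffding} states that an average of $s$ independent Bernoulli variables differs from its mean by $x$ or more with probability at most $2e^{-2sx^2}$. So, for any $z_*$ with $\min_it_{i*}\ge a$,
\[
\PP\Big(\max_{i,j}\big|\hat A^{z_*}_{ij}-A_{ij}\big|\ge\sqrt{(2\log n)/a}\ \Big|\ z_*\Big)\le2mn\cdot n^{-4},
\]
which tends to zero because $m\le n+1$. The triangle inequality completes the proof.
\end{proof}

\end{document}
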